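# A simple proof of the fragility of asymptotic agreement

Claude

*Autonomous unpublished manuscript*

Acemoglu, Chernozhukov, and Yildiz (2016) proved that, with finitely many states and signal values, vanishing uncertainty about the signal distributions can keep two Bayesian observers of the same data in permanent disagreement. We give a simpler proof. The state is written into a remote digit of the long-run signal frequency, and the two individuals decode that digit differently. One inequality, valid at every frequency, then yields both assertions of their theorem. It also shows that disagreement can be made nearly maximal for any strictly positive priors on the states, equal or not. As in the original proof, the perturbed densities are positive step functions. Continuous densities suffice for disagreement with probability tending to one and, with at least three states, for disagreement at every frequency.

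**Keywords.** Asymptotic disagreement, Bayesian learning, weak convergence.

**JEL classification.** C11, C72, D83.

## 1. Introduction

### 1.1 *Motivation*

Shared experience is a standard defense of the common prior: people who see enough of the same evidence should come to hold the same beliefs. Acemoglu, Chernozhukov, and Yildiz (2016), henceforth ACY, showed how much this defense depends on exact knowledge of the signal distributions.

Their main result, Theorem 2, makes two assertions about an arbitrary model with finitely many states and signal values. First, there are arbitrarily small perturbations under which both individuals are nearly sure that their limiting beliefs will be far apart. Second, if their priors on the states differ, the disagreement occurs at every long-run frequency. This paper obtains both assertions from a single estimate.

### 1.2 *Formulation*

Suppose that there are $K$ states. Cut the set of frequencies into thin stripes and label them $0,1,\dots,K-1$ in rotation. The label acts as a remote digit of the frequency: it can be given any value by moving the frequency very slightly. We can therefore ask individual $i\in\{1,2\}$ to believe that, in state $\theta$, the label is very probably $\theta+i$ modulo $K$. This barely changes his model.

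In the long run, both individuals observe the label, say $k$. Individual 1 concludes that the state is $k-1$, and individual 2 concludes that it is $k-2$. They disagree whatever $k$ is.

### 1.3 *Interpretation*

ACY perturb the $2K$ frequencies, one for each individual and state, into distinct points and surround these by disjoint shrinking neighborhoods. In one individual's neighborhoods, he learns while the other keeps his prior. Their first assertion follows by estimating the probability of these neighborhoods. Outside all the neighborhoods, neither individual learns. Their second assertion must cover this case too, and it does so by assuming different priors.

That proof is already short, but stripes remove most of its steps. No points need to be separated, there are no cases according to where the frequency falls, and no probability of disagreement needs to be estimated. The hypothesis of different priors also disappears. In addition, we replace the appeal to posterior consistency theorems by Chebyshev's inequality.

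Like ACY's theorem, ours is an existence result. It does not say that typical perturbations produce disagreement.

### 1.4 *A brief literature review*

The classical results on learning and merging are those of Savage (1954) and Blackwell and Dubins (1962). The closest work is ACY, from which we take the model, the definitions, and the idea of a concentrated step density on a small uniform background. Liang (2022) presents their binary example, with the same mechanism. We know of no earlier proof of their theorem by a different construction.

Fine alternating cells are a familiar way to hide information from the weak topology; see, for example, Milgrom and Weber (1985). A general version is the folklore fact that, given a nonatomic first marginal, joint laws supported on graphs of functions are weakly dense (Beiglböck and Lacker 2018, Proposition 2.7). Ackerman et al. (2019, Section 6) prove that conditioning is discontinuous in this topology. Owhadi et al. (2015) obtain opposite posteriors from nearby models by altering small probabilities near the observed data. Our contribution is to use one pattern of cells, read in two ways, to prove ACY's theorem. None of these results is used in our proofs.

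Section 2 sets out the model, Section 3 gives an example, Section 4 states the results, and Section 5 concludes. The Appendix contains the proofs.

## 2. Model

The states are $\Theta=\{0,\dots,K-1\}$, with addition modulo $K$, and the signal values are $\Sigma=\{1,\dots,L\}$, where $K,L\ge2$. Let $\Delta$ be the simplex of probability vectors on $\Sigma$, and let $\lambda$ be the uniform probability measure on $\Delta$. All norms are supremum norms.

Individual $i\in\{1,2\}$ gives state $\theta$ prior probability $\pi^i_\theta>0$. Put $\underline\pi=\min_{i,\theta}\pi^i_\theta$. He believes that, in state $\theta$, a vector $p\in\Delta$ is drawn from a distribution $F^i_\theta$, after which the public signals $s=(s_1,s_2,\dots)$ are drawn independently from $p$. This defines his probability measure $\Pr^i$.

**ASSUMPTION 1** (Full support). *Each $F^i_\theta$ has a density $f^i_\theta$ with respect to $\lambda$ that is bounded, strictly positive, and continuous at $\lambda$-almost every point.*

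ACY's assumption of the same name asks for continuity everywhere. Their proof of Theorem 2, however, uses step densities, as they point out. Section 4.2 treats continuous densities.

Let $r_{\sigma,n}$ count the occurrences of $\sigma$ among the first $n$ signals. Write $\rho(s)=\lim_n(r_{\sigma,n}/n)_{\sigma\in\Sigma}$ when this limit exists. After $n$ signals, the posterior $\phi^i_n(s)$ on $\Theta$ satisfies

$$
\phi^i_{\theta,n}(s)\;\propto\;\pi^i_\theta\int_\Delta\prod_\sigma p_\sigma^{r_{\sigma,n}}\,f^i_\theta(p)\,d\lambda(p). \tag{1}
$$

As in ACY's equation (2), the *asymptotic belief* $\phi^i_\infty(\rho)$ at a frequency $\rho\in\Delta$ is given by

$$
\phi^i_{\theta,\infty}(\rho)=\frac{\pi^i_\theta f^i_\theta(\rho)}{\sum_{\theta'}\pi^i_{\theta'}f^i_{\theta'}(\rho)}. \tag{2}
$$

The following lemma justifies the name.

**LEMMA 1.** *Under Assumption 1, $\phi^i_n(s)\to\phi^i_\infty(\rho(s))$ whenever $\rho(s)$ exists and all the densities $f^i_\theta$ are continuous there. In particular, this convergence holds almost surely under both $\Pr^1$ and $\Pr^2$.*

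## 3. A binary example

Take $K=L=2$ and equal prior probabilities. Both individuals are certain that signal 1 has probability $1/4$ in state 0 and $3/4$ in state 1. They agree at every date and eventually learn the state.

To perturb this model, cut $[0,1]$ into $2m$ equal cells, numbered from zero. Individual 2 associates the even cells with state 0 and the odd cells with state 1. Individual 1 does the reverse. Given the state, each believes that the probability of signal 1 is drawn in one of three ways:

- with weight $m^2$, uniformly from the associated cells inside an interval of length $1/m$ containing the original value;
- with weight $m$, uniformly from all the associated cells;
- with weight $1$, uniformly from $[0,1]$.

The first component keeps the model close to the original. The second dictates the inference at unexpected frequencies. The third gives full support.

At any frequency, the density under the associated state is at least $2m+1$ times the density under the other state. The two asymptotic beliefs therefore differ by at least $m/(m+1)$. For $m=100$, each individual is more than 99 percent sure that the original signal probability is correct to within $0.01$. Yet their asymptotic beliefs differ by more than $0.99$ at every frequency.

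## 4. Fragility of asymptotic agreement—Main results

A *standard model* is an arbitrary collection of vectors $p^i_\theta\in\Delta$, one for each individual and state. A *perturbation* of it is a family $\{F^i_{\theta,m}\}_{m\ge1}$ satisfying Assumption 1 such that $F^i_{\theta,m}$ converges weakly to the point mass at $p^i_\theta$ for all $i$ and $\theta$. A subscript $m$ indicates the $m$th model. Its asymptotic disagreement at frequency $\rho$ is

$$
D_m(\rho)=\|\phi^1_{\infty,m}(\rho)-\phi^2_{\infty,m}(\rho)\|\in[0,1].
$$

We use ACY's Definitions 2 and 3.

**DEFINITION 1.** Under a given perturbation, asymptotic agreement is

- *strongly discontinuous at certainty* if, for some $\varepsilon>0$ and both $i$, we have $\Pr^i_m(D_m(\rho(s))>\varepsilon)\to1$;
- *almost-surely discontinuous at certainty* if, for some $\varepsilon>0$ and all large $m$, we have $D_m(\rho)>\varepsilon$ at every $\rho\in\Delta$.

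The second property implies the first. ACY's Theorem 2 says that every standard model has a perturbation with the first property, and that this perturbation has the second property if $\pi^1\ne\pi^2$.

### 4.1 *Discontinuity at every frequency*

**THEOREM 1** (Nearly maximal disagreement). *Every standard model has a perturbation such that*

$$
D_m(\rho)\ge1-\frac{2}{m\underline\pi}\qquad\text{for all } m\ge1\text{ and all }\rho\in\Delta.
$$

*Hence asymptotic agreement is both strongly and almost-surely discontinuous at certainty, with any $\varepsilon\in(0,1)$, whether or not $\pi^1=\pi^2$.*

This contains ACY's Theorem 2. The perturbation is that of Section 3, with $K$ labels in place of two. By Lemma 1, $D_m(\rho(s))$ is almost surely the limit of the actual distance between the two posteriors. As with ACY's step densities, the possible exceptions are paths whose limiting frequency falls on a jump of a density.

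### 4.2 *Continuous densities*

The next result shows how far the jumps can be removed. It is not needed for Theorem 1.

**THEOREM 2** (Continuous densities). *Fix a standard model.*

(i) *It has a perturbation with continuous densities under which agreement is strongly discontinuous at certainty, with any $\varepsilon\in(0,1)$.*

(ii) *If $K\ge3$, this perturbation can be chosen so that $D_m(\rho)\ge1-8/(m\underline\pi)$ for all $m$ and $\rho$.*

(iii) *If $K=2$ and $p^1_0\ne p^1_1$, no perturbation with continuous densities makes agreement almost-surely discontinuous at certainty.*

With three or more states, the individuals can take turns changing their minds as the frequency varies, and they need never favor the same state. By Lemma 1, the bound in part (ii) then applies to the limiting posteriors on every path that has a long-run frequency. With two states, continuous beliefs that exchange positions must cross. Jumps are therefore unavoidable in Theorem 1, and in ACY's second assertion, at their level of generality.

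## 5. Concluding remarks

Weak closeness to a standard model restricts where the long-run frequency is likely to fall, but leaves its remote digits free. An infinite sample reveals those digits. Two individuals with nearly the same model can thus draw nearly certain and incompatible conclusions from the same data. Positive results on agreement need a restriction that excludes this, such as ACY's uniform convergence condition on likelihood ratios or their restriction to the medium run.

## Appendix: Proofs

**PROOF OF LEMMA 1.** Let $X_n$ have density proportional to $\prod_\sigma p_\sigma^{r_{\sigma,n}}$ on $\Delta$. Then (1) reads

$$
\phi^i_{\theta,n}(s)\propto\pi^i_\theta\,\mathbb E[f^i_\theta(X_n)].
$$

(This normalization is ACY's. They go on to cite Doob 1949 and Diaconis and Freedman 1990; we use the classical moment calculation instead.)

The vector $X_n$ is Dirichlet with parameters $r_{\sigma,n}+1$. Its $\sigma$th coordinate has mean $(r_{\sigma,n}+1)/(n+L)$ and variance at most $1/(n+L+1)$. By Chebyshev's inequality, $X_n\to\rho(s)$ in probability. Since $f^i_\theta$ is bounded and continuous at $\rho(s)$, we get $\mathbb E[f^i_\theta(X_n)]\to f^i_\theta(\rho(s))>0$. This gives the limit (2).

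By the strong law of large numbers, $\rho(s)$ almost surely equals the drawn vector $p$. That vector has a density under either individual's measure, so it almost surely avoids the null set of discontinuities. ∎

**PROOF OF THEOREM 1.** Fix $m$. For $k,\theta\in\Theta$, put

$$
A_k=\{\rho\in\Delta:\lfloor mK\rho_1\rfloor\equiv k \pmod K\},
\qquad
B^i_\theta=\left(1-\tfrac1m\right)p^i_\theta+\tfrac1m\Delta .
$$

The sets $A_k$ partition $\Delta$, and $B^i_\theta$ is a small copy of the simplex lying within distance $1/m$ of $p^i_\theta$. The first coordinate of a uniform point of $B^i_\theta$ has positive density on an interval of length $1/m$. This is a full period of the stripes, so $\lambda(A_k\cap B^i_\theta)>0$ for every $k$.

Write $u[E]=\mathbf 1_E/\lambda(E)$ for the uniform density on $E$, and define

$$
f^i_{\theta,m}=\frac{m^2\,u[A_{\theta+i}\cap B^i_\theta]+m\,u[A_{\theta+i}]+1}{m^2+m+1}. \tag{3}
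$$

This is a positive step density with jumps on finitely many hyperplanes, so Assumption 1 holds. It gives $B^i_\theta$ probability at least $m^2/(m^2+m+1)\to1$, so we have a perturbation.

Take any $\rho\in\Delta$, say $\rho\in A_k$, and let $\theta_i=k-i$. At $\rho$, the numerator in (3) is at least $m$ for $\theta=\theta_i$, because $u[E]\ge1$ on $E$. For every other $\theta$ it equals $1$. By (2),

$$
1-\phi^i_{\theta_i,\infty,m}(\rho)\le\frac{\sum_{\theta\ne\theta_i}\pi^i_\theta}{m\,\pi^i_{\theta_i}}\le\frac1{m\underline\pi}\qquad(i=1,2).
$$

Since $\theta_1\ne\theta_2$, individual 1 gives $\theta_1$ probability at least $1-1/(m\underline\pi)$, while individual 2 gives it at most $1/(m\underline\pi)$. Hence $D_m(\rho)\ge1-2/(m\underline\pi)$. ∎

**PROOF OF THEOREM 2.** *Parts (i) and (ii).* We replace the stripes by tent functions. Let $h=1/2$ if $K=2$ and $h=3/4$ if $K\ge3$. Call the points of $\theta+2hi+K\mathbb Z$ individual $i$'s *centers* for state $\theta$. Let $d^i_\theta(\rho)$ be the distance from $mK\rho_1$ to the nearest of them. The triangle inequality and $K\ge4h$ give

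$$
d^i_\theta+d^i_{\theta'}\ge1\quad(\theta\ne\theta'),
\qquad
d^1_\theta+d^2_\theta\ge2h. \tag{4}
$$

Put $w^i_\theta=\max\{h-d^i_\theta,0\}$ and $G^i_\theta=\{\rho:d^i_\theta(\rho)\le1/4\}$, and let $B^i_\theta$ be as in the preceding proof. On $B^i_\theta$, the quantity $mK\rho_1$ sweeps an interval of length $K$, so $G^i_\theta\cap B^i_\theta$ has nonempty interior in $\Delta$. Choose a continuous probability density $b^i_\theta$ vanishing outside this intersection, and set

$$
f^i_{\theta,m}=\frac{m^2\,b^i_\theta+m\,w^i_\theta\big/\!\int w^i_\theta\,d\lambda+1}{m^2+m+1}.
$$

These densities are continuous and positive, and they form a perturbation as before. The numerator equals $1$ where $w^i_\theta=0$. It is at least $m/4$ where $w^i_\theta\ge1/4$, since $0<\int w^i_\theta\,d\lambda<1$.

Let $\rho\in G^i_\theta$ and $j\ne i$. Then $w^i_\theta(\rho)\ge1/4$. By (4), $w^i_{\theta'}(\rho)=0$ for all $\theta'\ne\theta$. Hence $\phi^i_{\theta,\infty,m}(\rho)\ge1-4/(m\underline\pi)$.

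Again by (4), $w^j_\theta(\rho)=0$. On the other hand, some center of $j$ lies within $h-1/4$ of $mK\rho_1$. For $K\ge3$, this holds because his centers are spaced one unit apart. For $K=2$, it holds because both individuals' centers are the integers and $\rho\in G^i_\theta$. Thus $w^j_{\theta'}(\rho)\ge1/4$ for some $\theta'$, which gives $\phi^j_{\theta,\infty,m}(\rho)\le4/(m\underline\pi)$.

It follows that $D_m\ge1-8/(m\underline\pi)$ on every $G^i_\theta$. Under $\Pr^i_m$, the frequency lies in $\bigcup_\theta G^i_\theta$ with probability at least $m^2/(m^2+m+1)$. This proves (i). If $K\ge3$, the two individuals' centers together make up $\frac12\mathbb Z$, so the sets $G^i_\theta$ cover $\Delta$. This proves (ii).

*Part (iii).* Suppose that the densities are continuous and that $D_m>\varepsilon>0$ everywhere for all large $m$. Since $K=2$,

$$
D_m=|\phi^1_{0,\infty,m}-\phi^2_{0,\infty,m}|.
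$$

The difference is continuous on the connected set $\Delta$ and never vanishes, so it has constant sign. Hence there is a state $\theta$ with $\phi^1_{\theta,\infty,m}>\varepsilon$ everywhere. Pass to a subsequence of $m$ along which $\theta$ is fixed, and let $\theta'$ be the other state. By (2),

$$
f^1_{\theta,m}\ge\varepsilon\underline\pi\,f^1_{\theta',m}\quad\text{on }\Delta.
$$

Multiply by $\|\rho-p^1_\theta\|$, integrate, and let $m\to\infty$. Weak convergence gives $0\ge\varepsilon\underline\pi\,\|p^1_{\theta'}-p^1_\theta\|$, contradicting $p^1_0\ne p^1_1$. ∎

## References

Acemoglu, Daron, Victor Chernozhukov, and Muhamet Yildiz (2016), "Fragility of asymptotic agreement under Bayesian learning." *Theoretical Economics*, 11, 187–225.

Ackerman, Nathanael L., Cameron E. Freer, and Daniel M. Roy (2019), "On the computability of conditional probability." *Journal of the ACM*, 66. arXiv:1005.3014.

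Beiglböck, Mathias and Daniel Lacker (2018), "Denseness of adapted processes among causal couplings." arXiv:1805.03185.

Blackwell, David and Lester Dubins (1962), "Merging of opinions with increasing information." *The Annals of Mathematical Statistics*, 33, 882–886.

Diaconis, Persi and David Freedman (1990), "On the uniform consistency of Bayes estimates for multinomial probabilities." *The Annals of Statistics*, 18, 1317–1327.

Doob, Joseph L. (1949), "Application of the theory of martingales." In *Le calcul des probabilités et ses applications*, 23–27, CNRS, Paris.

Liang, Annie (2022), "Information and learning in economic theory." arXiv:2212.07521.

Milgrom, Paul R. and Robert J. Weber (1985), "Distributional strategies for games with incomplete information." *Mathematics of Operations Research*, 10, 619–632.

Owhadi, Houman, Clint Scovel, and Tim Sullivan (2015), "On the brittleness of Bayesian inference." *SIAM Review*, 57, 566–582.

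Savage, Leonard J. (1954), *The Foundations of Statistics*. Wiley, New York.
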